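\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\calX{\mathcal{X}}
\def\calQ{\mathcal{Q}}
\def\rmX{\mathrm{X}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Iteration Complexity of Feasible Policy Iteration for Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safe reinforcement learning algorithm must eventually satisfy its constraints exactly, and a geometric error bound does not say when this happens.
In this paper, we bound the number of iterations after which feasible policy iteration (FPI) holds an optimal safe policy on the whole maximum feasible region.
Let $n$ be the number of states, $m$ the number of state-action pairs, and $H=1/(1-\gamma)$ the horizon.
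For stochastic dynamics, the worst case is $\Theta(mH\log H)$ once $\gamma\ge0.95$ and $m$ exceeds a polynomial in $H$.
For deterministic dynamics, the setting in which FPI was proposed, $O(mH)$ iterations suffice whenever $m\ge n^{1+\epsilon}\log(2H)$ for a fixed $\epsilon>0$.
Both results also apply without constraints.
They show that Scherrer's $O(mH\log H)$ bound for Howard's policy iteration is optimal in general and can be improved for deterministic problems.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrol} systems trained by reinforcement learning (RL) often have to obey a state constraint at every time step.
The task is then to find all states from which this is possible and to maximize the return on them.

Feasible policy iteration (FPI), due to Yang et al.~\cite{fpi}, extends Howard's policy iteration (PI)~\cite{howard} to this task.
It decreases a feasibility function $F^\pi$ outside the feasible region $\rmX^\pi$ of the current policy and increases the state-value function $V^\pi$ inside it.
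The main theorem of~\cite{fpi} states that, for deterministic dynamics,
\begin{subequations}\label{eq:old}
\begin{align}
\Vert F^*-F^{\pi_k}\Vert_\infty&\le\gamma^k\Vert F^*-F^{\pi_0}\Vert_\infty,\label{eq:oldF}\\
\Vert(V^*_{\pi_0}-V^{\pi_k})_+\Vert_{\rmX^{\pi_0},\infty}&\le\gamma^k\Vert V^*_{\pi_0}-V^{\pi_0}\Vert_{\rmX^{\pi_0},\infty},
\end{align}
\end{subequations}
where $V^*_{\pi_0}$ is the best value attainable without leaving $\rmX^{\pi_0}$.
This guarantee has two limitations.
A policy is safe from $x$ only if $F^\pi(x)$ is exactly zero, so a small error need not mean a large feasible region.
Moreover, the value is compared with a restricted optimum instead of the true one.

The natural remedy is a bound on the number of iterations to exact optimality.
For PI with $m$ state-action pairs and horizon $H=1/(1-\gamma)$, the best such bound known to us is Scherrer's $O(mH\log H)$~\cite{scherrer}.
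A short reduction transfers it to FPI.
The contribution of this paper consists of two results that go beyond that bound.

First, for deterministic dynamics on $n$ states and every integer $p\ge1$, both PI and FPI are optimal after
\[
O\big(mH\log(2p)+p\,n^{1+1/p}H\log(2H)\big)
\]
iterations.
The factor $\log H$ thus no longer multiplies $m$.
The proof follows a run backward in time and shows that an action can account for many more than $H$ iterations only if it is a long-range shortcut in a growing graph.
Such shortcuts are rare.

Second, for stochastic dynamics we construct problems on which PI and FPI need $\Omega(mH\log H)$ iterations, which matches the upper bound.
Throughout these iterations the feasibility error decays exactly like $\gamma^{12k}$, yet the feasible region is a single state, although all states but one can be made safe.
Theorem~\ref{thm:main} collects the results.

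\section{Related Work}
\subsection{Dynamic programming with state constraints}
The algorithm and the feasibility functions studied here are those of~\cite{fpi}.
Li et al.~\cite{dual} prove convergence of a related scheme under adversarial disturbances.
Hao et al.~\cite{cone} give finite-step improvement guarantees for a gradient method with a generalized feasibility function.
Almost-sure constraints under stochastic dynamics are treated by Castellano et al.~\cite{assured}.
Our question is different: we ask for the worst-case number of FPI iterations as a function of problem size and discount.

\subsection{Complexity of policy iteration}
Ye~\cite{ye} proved that PI is strongly polynomial for a fixed discount.
Hansen et al.~\cite{hmz} improved his bound to $O(mH\log(nH))$, and Scherrer~\cite{scherrer} to $O(mH\log H)$; see also Akian and Gaubert~\cite{ag}.
Scherrer remarks that the dependence on $H$ may be improvable.
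Recent work obtains the same order for robust problems~\cite{robust} or changes the algorithm by randomization~\cite{gst}.
For deterministic problems, discount-free bounds are known for a single-switch rule~\cite{postye} and, in subexponential form, for PI with small integer rewards~\cite{mk}.

In the other direction, linear dependence on $m$ is necessary~\cite{hz,hansen}.
With a discount extremely close to one, PI can take exponentially many iterations~\cite{fearnley,hollanders}, and Zhong and Ye~\cite{zy} recently proved this for deterministic problems.
These results do not determine the joint dependence on $m$ and $H$.
Our lower bound shares with~\cite{hz,zy} the idea of making PI pass through a long sequence of cycles while the best one stays hidden.
Our upper bound borrows the nested sampling of centers from the spanner construction of Baswana and Sen~\cite{bs}.

\section{Problem Formulation}
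\subsection{Markov decision process with state constraints}
We study a Markov decision process (MDP) with a set $\calX$ of $n$ states, rewards $r(x,u)$, and discount $\gamma\in(0,1)$.
Each state has a nonempty action set, and there are $m<\infty$ state-action pairs in total.
For a function $V$ on $\calX$, we write $\E_{x,u}V$ for its expectation at the state following $(x,u)$.
The MDP is \emph{deterministic} if each pair has a single successor.
A policy $\pi$ picks one action in each state, and $V^\pi$ is its expected discounted return.
We put $\Vert V\Vert_{\rmX,\infty}=\max_{x\in\rmX}|V(x)|$, with value zero if $\rmX$ is empty.
The symbol $\log$ denotes the base-two logarithm, and implied constants are absolute unless stated otherwise.

The constraint is $h(x)\le0$, and $c(x)=\mathbf 1[h(x)>0]$ indicates a violation.

\begin{definition}[Feasible regions]
The feasible region $\rmX^\pi$ consists of the initial states from which, under $\pi$, almost surely $h(x_t)\le0$ for all $t\ge0$.
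The maximum feasible region is $\rmX^*=\bigcup_\pi\rmX^\pi$.
\end{definition}

\subsection{Feasibility function and objective}
Throughout, $F^\pi$ is either of the two feasibility functions given in~\cite{fpi}, that is, the solution of
\[
F^\pi(x)=c(x)+\gamma\,\omega(x)\,\E_{x,\pi(x)}F^\pi .
\]
The choice $\omega=1$ gives the cost value function (CVF), and $\omega=1-c$ gives the constraint decay function (CDF).
In both cases $F^\pi\ge0$, and its zero set is $\rmX^\pi$.
The objective is to attain $F^*=\min_\pi F^\pi$ on $\calX$ and
\[
V^*(x)=\max\{V^\pi(x):\rmX^\pi=\rmX^*\}\quad\text{on }\rmX^*.
\]

\section{Feasible Policy Iteration}
\subsection{Region-wise update}
FPI obtains $\pi_{k+1}$ from $\pi_k$ as follows.
For $x\notin\rmX^{\pi_k}$, the action $\pi_{k+1}(x)$ minimizes $c(x)+\gamma\omega(x)\E_{x,u}F^{\pi_k}$.
For $x\in\rmX^{\pi_k}$, it maximizes $r(x,u)+\gamma\E_{x,u}V^{\pi_k}$ among the actions whose successors all lie in $\rmX^{\pi_k}$.
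Ties are broken arbitrarily.
If no state violates the constraint, FPI is PI.
The next lemma gives a reduction in the opposite direction.

\begin{lemma}[Reduction to PI]\label{lem:reduction}
Let $\{\pi_k\}$ be produced by FPI.
\begin{enumerate}
\item It is a PI sequence of an MDP with at most $n+1$ states and $m+1$ pairs in which $\pi$ has value $-F^\pi$.
\item If $\rmX^{\pi_{k_0}}=\rmX^*$, then the restrictions of $\{\pi_k\}_{k\ge k_0}$ to $\rmX^*$ form a PI sequence of an MDP on $\rmX^*$ with at most $m$ pairs and optimal value $V^*$.
\end{enumerate}
Both MDPs are deterministic if the original one is.
\end{lemma}

\begin{proof}
For the first claim, use the reward $-c$.
For the CDF, also redirect all actions of violating states to a new absorbing state with zero reward.
Outside $\rmX^{\pi_k}$, the FPI update is the greedy update of this MDP.
Inside $\rmX^{\pi_k}$, the selected action has $\E_{x,u}F^{\pi_k}=0$, which is minimal, so it is greedy as well.

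PI improves values monotonically.
Hence $F^{\pi_k}$ is nonincreasing, and $\rmX^{\pi_k}=\rmX^*$ for all $k\ge k_0$.
Keep the states of $\rmX^*$ and the actions whose successors all lie in $\rmX^*$.
A policy satisfies $\rmX^\pi=\rmX^*$ exactly when it uses only these actions on $\rmX^*$, and for $k\ge k_0$ FPI is greedy among them.
\end{proof}

\subsection{Losses and gaps}
Consider a PI sequence in an unconstrained MDP with optimal value $V^*$.
Define the \emph{loss} $D_k=V^*-V^{\pi_k}\ge0$ and the \emph{gap}
\[
g(x,u)=V^*(x)-r(x,u)-\gamma\E_{x,u}V^*\ge0.
\]
Every state has an action of gap zero.
In this notation, the evaluation equation and the standard improvement inequalities of PI~\cite{puterman} read
\begin{subequations}
\begin{align}
D_k(x)&=g(x,\pi_k(x))+\gamma\E_{x,\pi_k(x)}D_k,\label{eq:eval}\\
D_{k+1}(x)&\le g(x,u)+\gamma\E_{x,u}D_k\quad\text{for all }u,\label{eq:greedy}\\
D_{k+1}(x)&\le D_k(x).\label{eq:mono}
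\end{align}
\end{subequations}
A zero-gap action in \eqref{eq:greedy} gives
\begin{equation}\label{eq:contract}
\Vert D_{k+1}\Vert_\infty\le\gamma\Vert D_k\Vert_\infty .
\end{equation}
We recall the known bound with its short proof.

\begin{lemma}[Scherrer~\cite{scherrer}]\label{lem:scherrer}
$D_k=0$ for all $k\ge m(\lfloor H\ln H\rfloor+1)$.
\end{lemma}

\begin{proof}
If $D_k\ne0$, let $g>0$ be the largest gap used by $\pi_k$.
By \eqref{eq:eval}, $\Vert D_k\Vert_\infty\le Hg$.
By \eqref{eq:contract}, $\Vert D_{k+i}\Vert_\infty<g$ for all $i>H\ln H$.
By \eqref{eq:eval} again, the pair with gap $g$ is not used by any such $\pi_{k+i}$.
At most $m$ pairs can be eliminated in this way.
\end{proof}

\section{Theoretical Analysis}
Lemma~\ref{lem:scherrer} charges $H\ln H$ iterations to every action.
We first show that under deterministic dynamics only few actions deserve this charge.
We then show that under stochastic dynamics a constant fraction of them can.

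\subsection{Upper bound for deterministic dynamics}
We begin with a statement about directed graphs, in which loops and parallel edges are allowed.
Distances count edges and may be infinite.

\begin{lemma}[Scarcity of shortcuts]\label{lem:shortcuts}
Let $p\ge1$ be an integer, let $L\ge1$, and let $G_1\subseteq\dots\subseteq G_M$ be directed graphs on the same $n$ vertices.
Let $e_t=(x_t,y_t)$, $1\le t\le M$, be edges such that
\begin{enumerate}
\item[(a)] $e_t\in G_{t'}$ for all $t'>t$;
\item[(b)] every out-neighbor $y$ of $x_t$ in $G_t$ satisfies $\dist_{G_t}(y,x_t)\le L-1$;
\item[(c)] $\dist_{G_t}(x_t,y_t)>2pL+1$.
\end{enumerate}
Then $M\le3p\,n^{1+1/p}$.
\end{lemma}

\begin{proof}
Put $\Delta_t(x,y)=\max\{\dist_{G_t}(x,y),\dist_{G_t}(y,x)\}$.
This satisfies the triangle inequality and is nonincreasing in $t$.
Let $t^+$ be the next index after $t$ with the same tail $x_t$, or $\infty$ if there is none.
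If $t^+<\infty$, then (a), and (b) at index $t^+$, give $\dist_{G_{t^+}}(y_t,x_t)\le L-1$.
Passing through a common head, we obtain
\begin{equation}\label{eq:close}
y_a=y_b,\ a^+\le b^+<\infty\implies\Delta_{b^+}(x_a,x_b)\le L.
\end{equation}

Let $A_0$ be the vertex set.
Form $A_{i+1}$ by keeping each element of $A_i$ independently with probability $n^{-1/p}$.
For $0\le i\le p$, let
\[
I_i=\{t:\Delta_t(x_t,w)\le iL\text{ for some }w\in A_i\}.
\]
For $t\in I_i$, call the first such $w$ in a fixed vertex order the \emph{$i$-center} of $t$.
The set $I_i$ and the $i$-centers depend only on $A_i$.
The set $I_0$ contains all indices.
If $t\in I_i$, then all later indices with the same tail also lie in $I_i$.

Two indices $a<b$ in $I_i$ with the same head have different $i$-centers.
Otherwise $G_b$ would contain a walk from $x_b$ through the center to $x_a$ and then along $e_a$ to $y_b$.
Its length would be at most $2iL+1$, contradicting (c).
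In particular, $\E|I_p|\le n\,\E|A_p|=n$.

Fix $i<p$ and condition on $A_i$.
For each vertex $y$, list the indices $t\in I_i$ with head $y$ in nondecreasing order of $t^+$.
Call an entry \emph{early} if no preceding entry has its $i$-center in $A_{i+1}$.
The centers in one list are distinct, so the list has at most $n^{1/p}$ early entries in expectation.
If $b$ is not early, then by \eqref{eq:close} either $b^+=\infty$ or $b^+\in I_{i+1}$.
If in addition $b\notin I_{i+1}$, then $b$ is the last index outside $I_{i+1}$ with tail $x_b$.
There are at most $n$ such indices.
Thus $\E|I_i\setminus I_{i+1}|\le n^{1+1/p}+n$, and
\[
M\le\E|I_p|+\sum_{i<p}\E|I_i\setminus I_{i+1}|\le3p\,n^{1+1/p}.\qedhere
\]
\end{proof}

Now consider PI in a deterministic MDP, and regard each state-action pair as an edge $e$ with gap $g(e)$.
For $s\in\mathbb Z$, let
\[
\theta_s=\frac{2^s}{2H},\qquad \Gamma_s=\{e:g(e)\le\theta_s\}.
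\]
The graphs $\Gamma_s$ grow with $s$, and every state has an outgoing edge in each of them.
Let $\sigma_s(x)$ be an out-neighbor $y$ of $x$ in $\Gamma_s$ that maximizes $\dist_{\Gamma_s}(y,x)$.

\begin{definition}[Backward walk]
Suppose $D_T\ne0$.
A position $(k,x)$ has \emph{value} $D_k(x)$, and it has \emph{scale} $s$ if $2^s\le D_k(x)<2^{s+1}$.
The walk starts at a position $(T,x)$ of positive value.
At a position $(k,x)$ of scale $s$, let $e=(x,y)$ be the edge chosen by $\pi_k$.
\begin{enumerate}
\item If $e\in\Gamma_s$, the walk moves to $(k,y)$.
\item Otherwise the position is a \emph{stop on $e$}. The walk ends if $k=0$, and moves to $(k-1,\sigma_s(x))$ if $k>0$.
\end{enumerate}
\end{definition}

The walk is only a tool for counting: it turns iterations into stops.

\begin{lemma}[Progress of the walk]\label{lem:walk}
A move from scale $s$ follows an edge of $\Gamma_s$ and increases the value by at least $\theta_s$.
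The walk has exactly $T+1$ stops, and at most $3H$ of them have any given scale.
A stop on $e$ at scale $s$ satisfies $1<g(e)/\theta_s<4H$.
\end{lemma}

\begin{proof}
Both kinds of move follow an edge of $\Gamma_s$.
Let the value change from $\delta$ to $\delta'$.
By \eqref{eq:eval} or \eqref{eq:greedy}, $\delta\le\theta_s+\gamma\delta'$.
Since $(1-\gamma)\delta\ge2\theta_s$, we have $\gamma(\delta+\theta_s)\le\delta-\theta_s\le\gamma\delta'$, as required.
Values are bounded by $\Vert D_0\Vert_\infty$, so the walk ends, after one stop for each $k=T,\dots,0$.
The interval $[2^s,2^{s+1})$ has length $2H\theta_s$, so it contains fewer than $2H+1\le3H$ values of the walk.
At a stop, \eqref{eq:eval} gives $\theta_s<g(e)\le\delta<4H\theta_s$.
\end{proof}

Fix an edge $e$ and a scale $s$, and put $\lambda=g(e)/\theta_s$.
Divide $[2^s,2^{s+1})$ into $\lceil4H/\lambda\rceil$ half-open intervals of length at most $g(e)/2$.
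The stops on $e$ with values in one such interval form a \emph{burst} of \emph{ratio} $\lambda$.
The next lemma shows that a large burst produces a shortcut.

\begin{lemma}[Bursts]\label{lem:burst}
Suppose a burst on $e=(x,y)$ at scale $s$ has ratio $\lambda$ and $N\ge2$ stops.
Then every out-neighbor $y'$ of $x$ in $\Gamma_s$ satisfies $\dist_{\Gamma_s}(y',x)\le\lambda/N-1$, and $\dist_{\Gamma_s}(x,y)\ge N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk}, there are fewer than $\lambda/2$ moves between the first and last stops of the burst, and all follow edges of $\Gamma_s$.
Hence $N-1<\lambda/2$, and some two consecutive stops of the burst are at most $\lambda/(2(N-1))\le\lambda/N$ moves apart.
These moves lead from $x$ through $\sigma_s(x)$ back to $x$.
The first claim follows from the choice of $\sigma_s(x)$.

Let $k$ and $k'$ be the iteration indices of the first and last stops.
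Then $k-k'\ge N-1$ and $D_k(x)<D_{k'}(x)<D_k(x)+g(e)/2$.
We have $x\ne y$, since otherwise both values would equal $Hg(e)$.
Suppose $\Gamma_s$ has a path from $x$ to $y$ of length $\ell$ with $1\le\ell\le N-1$.
Using \eqref{eq:greedy} along this path, then \eqref{eq:mono}, then \eqref{eq:eval}, we get
\begin{align*}
D_k(x)&\le\ell\theta_s+\gamma^\ell D_{k-\ell}(y)\\
&<g(e)/2+\gamma D_{k'}(y)=D_{k'}(x)-g(e)/2,
\end{align*}
which is a contradiction.
\end{proof}

The three lemmas combine into the upper bound.

\begin{theorem}[Deterministic PI]\label{thm:upper}
In a deterministic MDP, for every integer $p\ge1$, we have $D_k=0$ whenever
\begin{equation}\label{eq:upper}
k\ge24\,mH\log(3p)+54\,p\,n^{1+1/p}H\log(4H).
\end{equation}
\end{theorem}

\begin{proof}
Suppose $D_T\ne0$.
It suffices to bound the number $T+1$ of stops by the right-hand side of \eqref{eq:upper}.
Put $\Lambda_0=(3p)^6$ and $\Lambda_{j+1}=\Lambda_j^{3/2}$.
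Call a burst \emph{large} if its ratio and size satisfy $\lambda\ge\Lambda_0$ and $N>\lambda^{2/3}$.

We first count the stops on a fixed edge $e$ that are not in large bursts.
The ratio $\lambda=g(e)/\theta_s$ changes by a factor of two from one scale to the next.
At most $6\log(3p)+1$ scales have $1<\lambda<\Lambda_0$, and each has at most $3H$ stops.
A scale with $\Lambda_0\le\lambda<4H$ has at most $8H/\lambda$ bursts on $e$, so it contributes at most $8H\lambda^{-1/3}$ such stops.
These contributions sum to at most $8H\Lambda_0^{-1/3}/(1-2^{-1/3})<5H$.
The total for $e$ is at most
\[
H(18\log(3p)+8)\le24H\log(3p).
\]

Next we count the scales that contain a large burst.
Say that a scale has class $j$ if it contains a large burst with $\Lambda_j\le\lambda<\Lambda_{j+1}$.
Fix $j$, and put $L=\Lambda_j^{1/2}$ and $\mu_j=\lceil\log\Lambda_{j+1}\rceil\le2\log\Lambda_j$.
Let $s_1<\dots<s_M$ be the scales of class $j$ in one residue class modulo $\mu_j$.
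Let $G_t=\Gamma_{s_t}$, and let $e_t$ be the edge of a burst witnessing the class of $s_t$.
Since $g(e_t)<2^{\mu_j}\theta_{s_t}=\theta_{s_t+\mu_j}$, condition (a) of Lemma~\ref{lem:shortcuts} holds.
Conditions (b) and (c) follow from Lemma~\ref{lem:burst}, because
\[
\lambda/N<\lambda^{1/3}<L,\qquad N>\Lambda_j^{1/6}L\ge3pL\ge2pL+1.
\]
Hence at most $3p\,n^{1+1/p}\mu_j$ scales have class $j$.

Only classes with $\Lambda_j<4H$ occur, and $\log\Lambda_j$ grows geometrically with ratio $3/2$.
Over these classes, $\sum_j\mu_j\le6\log(4H)$.
Thus at most $18p\,n^{1+1/p}\log(4H)$ scales contain a large burst.
Each has at most $3H$ stops, which gives the second term of \eqref{eq:upper}.
\end{proof}

\subsection{Lower bound for stochastic dynamics}
Let $\gamma\in[0.95,1)$ and $n\ge CH^7$, where $C$ is a sufficiently large absolute constant.
We construct an MDP whose run has $\Theta(n^2)$ phases of $\Theta(H\log H)$ iterations each.
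A phase uses only three risky actions.
The chance of returning to these actions is lowered slowly, and periodic clocks keep the less risky actions of later phases unattractive.

\subsubsection{Parameters}
Put
\[
\beta=\gamma^6,\qquad\kappa=\beta^2,\qquad d_t=\gamma(1-\gamma)\kappa^t.
\]
Let $P$ be the largest integer with $\kappa^{3P-2}\ge1-\gamma^4$.
Then $P\ge1$ and $P=\Theta(H\log H)$.
Put $W=6P+5$ and
\[
\rho_\tau=1-\kappa^{3(P-\tau)-2},\qquad0\le\tau<P.
\]
The choice of $P$ gives
\[
\beta^{W-3}=\kappa^{3P+1}<1-\gamma^4<1-\kappa\le\rho_\tau\le\gamma^4.
\]
Since $\rho_\tau$ decreases in $\tau$, there are $0\le\alpha_0\le\dots\le\alpha_{P-1}\le1$ with
\begin{equation}\label{eq:alpha}
\gamma^4\big(1-\alpha_\tau+\alpha_\tau\beta^{W-3}\big)=\rho_\tau .
\end{equation}

Let $J=\lfloor n/6\rfloor$ and $Q=\lceil n^{2/3}\rceil$.
Let $\calQ$ be a set of $S=\lfloor8H\rfloor+1$ primes in $[Q,2Q]$.
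It exists for large $C$ by the prime number theorem, and we may assume $Q\ge5$.
Every integer $t\in[0,3PJ^2)$ has unique \emph{coordinates} $(j,\tau,a)$ given by
\[
t=3(jP+\tau)+a,
\]
where $0\le j<J^2$, $0\le\tau<P$, and $a\in\{0,1,2\}$.
Put $\varepsilon_{a,j}=d_{3(j+1)P+a-2}$.
For $t$ with these coordinates,
\begin{equation}\label{eq:risk}
\varepsilon_{a,j}=(1-\rho_\tau)d_t,\qquad\varepsilon_{a,j'}\ge d_{t-2}\ \text{ for }j'<j.
\end{equation}

\subsubsection{States and actions}
There is a safe absorbing state $x_\circ$ and a single violating state $x_\times$, which moves to $x_\circ$.
For both feasibility functions, $F^\pi(x_\circ)=0$ and $F^\pi(x_\times)=1$.
We specify every other action by nonnegative \emph{weights} on states, with sum at most $\gamma$.
The action moves to a state with probability equal to its weight divided by $\gamma$, and to $x_\circ$ with the remaining probability.
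The weighted sum of $F^\pi$ is the \emph{offer} of the action.
Thus $F^\pi(x)$ is the offer of $\pi(x)$, and FPI selects a smallest offer wherever $F^\pi(x)>0$.

\begin{itemize}
\item \emph{Hubs} $b_{a,i}$, for $a\in\{0,1,2\}$ and $0\le i<J$.
The action \emph{rest} has weight $\gamma^5$ on $o$.
For each $j$ with $\lfloor j/J\rfloor=i$, the \emph{phase action} $(a,j)$ has weight $\varepsilon_{a,j}$ on $x_\times$ and weight $\gamma^2/S$ on each relay $y_{a,q,j\bmod q}$, $q\in\calQ$.
\item A \emph{selector} $o$.
For each hub, it has an action with weight $\gamma$ on that hub.
\item \emph{Clock states} $z^{q,w}_i$, for $q\in\calQ$, $w\in\{3,W\}$, and $i$ modulo $3Pq$.
Each has all the actions of $o$, and a \emph{link} with weight $\beta$ on $z^{q,w}_{i-1}$.
\item \emph{Relays} $y_{a,q,v}$, for $a\in\{0,1,2\}$, $q\in\calQ$, and $v$ modulo $q$.
The action \emph{rest} has weight $\gamma^2$ on $o$.
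For $0\le\tau<P$, \emph{tap} $\tau$ has weight $\gamma(1-\alpha_\tau)$ on $z^{q,3}_i$ and weight $\gamma\alpha_\tau$ on $z^{q,W}_i$, where $i=3(vP+\tau)+a-3$.
\end{itemize}

The weights are admissible because $\varepsilon_{a,j}\le\gamma-\gamma^2$.
There are at most $3+3J+18PSQ$ states.
Since $PS=O(H^2\log H)$, this is at most $n$ for large $C$.
Each state has at most $n$ actions.
By adding copies of $o$ and duplicating actions, we obtain exactly $n$ states with $n$ actions each.
We do not distinguish copies below.
If all hubs rest, then $x_\times$ is never entered.
Hence $\rmX^*=\calX\setminus\{x_\times\}$ and $F^*=c$.

\subsubsection{The run}
For $t$ with coordinates $(j,\tau,a)$, write $b(t)=b_{a,\lfloor j/J\rfloor}$.
The \emph{age} of $z^{q,w}_i$ at time $k$ is the remainder of $k-i$ modulo $3Pq$.
The age of a tap is the common age of its two clock states.

\begin{definition}[Configuration]
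Let $0\le k\le3PJ^2-3$.
A policy is \emph{in configuration $k$} if the following hold.
\begin{enumerate}
\item[(C1)] Clock states $z^{q,w}_i$ of age less than $w$ use their links. The other clock states and $o$ select $b(k)$.
\item[(C2)] For each $t\in\{k,k+1\}$, with coordinates $(j,\tau,a)$, the hub $b(t)$ uses the phase action $(a,j)$. All other hubs rest.
\item[(C3)] For each $t\in\{k,k+1,k+2\}$, with coordinates $(j,\tau,a)$, the relay $y_{a,q,v}$ uses tap $\tau$ if $v\equiv j$, and rests if $v\not\equiv j,j-1,j-2,j-3\pmod q$.
\end{enumerate}
\end{definition}

The three values of $t$ have different coordinates $a$, so such policies exist.
We evaluate them first and then compute the update.

\begin{lemma}[Evaluation]\label{lem:evaluation}
Let $\pi$ be in configuration $k$, and put $d=d_k$.
\begin{enumerate}
\item We have $F^\pi(b(k))=d$, and $\beta^2d<F^\pi(b(k+1))<\beta d$. Resting offers $\beta d$ at a hub and $\gamma^3d$ at a relay.
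\item A clock state $z^{q,w}_i$ of age $A$ has value $\gamma d\beta^{(w-A)_+}$. Tap $\tau$ at age $A$ offers $\phi(A,\alpha_\tau)$, where
\[
\phi(A,\alpha)=\gamma^2d\big[(1-\alpha)\beta^{(3-A)_+}+\alpha\beta^{(W-A)_+}\big].
\]
\item If $i\in\{0,1,2\}$ and $k+i$ has coordinates $(j,\tau,a)$, then the phase action $(a,j)$ offers
\begin{equation}\label{eq:offer}
\big[(1-\rho_\tau)\beta^{2i}+\rho_\tau\beta^i\big]d.
\end{equation}
\item We have $\rmX^\pi=\{x_\circ\}$ and $\Vert F^\pi-F^*\Vert_\infty=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the moment, let $d$ denote the unknown $F^\pi(b(k))$.
By (C1), $F^\pi(o)=\gamma d$, which gives the offers for resting.
A clock state of age $A<w$ follows $w-A$ links to a state of age $w<3Pq$, which selects $b(k)$.
This gives item 2.

By (C3), the relays of the phase action in item 3 use tap $\tau$, which has age $3-i$.
By \eqref{eq:alpha} and \eqref{eq:risk}, the action offers
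\[
\varepsilon_{a,j}+\gamma^2\phi(3-i,\alpha_\tau)=(1-\rho_\tau)d_{k+i}+\rho_\tau\beta^id.
\]
For $i=0$ this equals $d$ by (C2), so $d=d_k$ and \eqref{eq:offer} follows.
The case $i=1$ gives the bounds on $F^\pi(b(k+1))$, since $0<\rho_\tau<1$.
These formulas show that every state other than $x_\circ$ and $x_\times$ has value in $(0,d]$, whichever actions the unspecified relays use.
This proves item 4.
\end{proof}

\begin{lemma}[Update]\label{lem:update}
If $\pi_k$ is in configuration $k<3PJ^2-3$, then every FPI successor $\pi_{k+1}$ is in configuration $k+1$.
\end{lemma}

\begin{proof}
All ages and offers refer to time $k$, and $d=d_k$.
By Lemma~\ref{lem:evaluation}, every state considered below selects a smallest offer.

\emph{Selector and clocks.}
The unique hub of smallest value is $b(k+1)$, and selecting it offers a number strictly between $\beta^2\gamma d$ and $\beta\gamma d$.
The link of $z^{q,w}_i$ offers at most $\beta^2\gamma d$ if $z^{q,w}_{i-1}$ has age less than $w$, and exactly $\beta\gamma d$ otherwise.
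The age of $z^{q,w}_{i-1}$ at time $k$ is the age of $z^{q,w}_i$ at time $k+1$.
This proves (C1).

\emph{Hubs.}
Fix $a$, and let $i\in\{0,1,2\}$ be such that $t=k+i$ has coordinates $(j,\tau,a)$.
For $j'<j$, the action $(a,j')$ offers at least $d_{t-2}\ge d>\beta d$, by \eqref{eq:risk}.

Now let $j'>j$.
By (C3), the relay $y_{a,q,j'\bmod q}$ rests unless $q$ divides one of the four integers $j'-j+l$, $0\le l\le3$.
These integers are positive and less than $Q^3$, so each has at most two divisors in $\calQ$.
At least $S-8$ of the relays therefore rest, and $(a,j')$ offers at least
\[
\gamma^2(1-8/S)\gamma^3d>\gamma^6d=\beta d.
\]
Thus every action $(a,j')$ with $j'\ne j$ is strictly worse than resting.
By \eqref{eq:offer}, $(a,j)$ is strictly worse than resting if $i=0$, and strictly better if $i\in\{1,2\}$.
This proves (C2).

\emph{Relays.}
Let $t\in\{k+1,k+2,k+3\}$ have coordinates $(j,\tau,a)$, and put $\nu=k+3-t\in\{0,1,2\}$.
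Consider $y_{a,q,v}$ with $v\equiv j-l\pmod q$ and $0\le l<q$.
Its tap $\tau'$ has age
\[
\nu+3(lP+\tau-\tau')\pmod{3Pq}.
\]
If $l\ge4$, or if $l=0$ and $\tau'>\tau$, this age is at least $9P+3\ge W$.
Such a tap offers $\gamma^2d$ and is strictly worse than resting.
In particular, the relay rests if $l\ge4$.

If $l=0$, tap $\tau$ has age $\nu\le2$.
It offers at most $\gamma^2\beta d<\gamma^3d$, so it is strictly better than resting.
The function $\phi$ is nondecreasing in $A$ and nonincreasing in $\alpha$.
Hence a tap $\tau'<\tau$ offers at least
\[
\phi(\nu+1,\alpha_\tau)=\phi(\nu,\alpha_\tau)/\beta>\phi(\nu,\alpha_\tau).
\]
So tap $\tau$ is selected, which proves (C3).
\end{proof}

\begin{proposition}[Slow run]\label{prop:lower}
Start FPI in configuration $0$.
For all $0\le k\le3PJ^2-3$, we have $\rmX^{\pi_k}=\{x_\circ\}$ and $\Vert F^{\pi_k}-F^*\Vert_\infty=d_k$.
If the constraint is removed and the reward is $-\mathbf 1[x=x_\times]$, then PI from the same policy has $\Vert D_k\Vert_\infty=d_k$ for the same $k$.
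\end{proposition}

\begin{proof}
The first claim follows by induction from Lemmas~\ref{lem:evaluation} and~\ref{lem:update}.
In the unconstrained problem, $V^\pi$ is the negative of the function $F^\pi$ above.
So PI also selects smallest offers, and the same induction applies.
\end{proof}

\subsection{Exact convergence}
We can now state the replacement for \eqref{eq:old}.
Let $k_0$ be the first index with $\rmX^{\pi_k}=\rmX^*$.
Let $K$ be the first index at which $F^{\pi_k}=F^*$ on $\calX$ and $V^{\pi_k}=V^*$ on $\rmX^*$.
By Lemma~\ref{lem:reduction} and \eqref{eq:mono}, these equalities persist once they hold.

\begin{theorem}[Iteration complexity of FPI]\label{thm:main}
The following hold for the CVF and the CDF, under any tie-breaking rule.
\begin{enumerate}
\item For every finite MDP and every initial policy,
\[
k_0\le K\le2m(\lfloor H\ln H\rfloor+1),
\]
and for all $k\ge k_0$,
\[
\Vert V^*-V^{\pi_k}\Vert_{\rmX^*,\infty}\le\gamma^{k-k_0}\Vert V^*-V^{\pi_{k_0}}\Vert_{\rmX^*,\infty}.
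\]
\item If the MDP is deterministic, then for every integer $p\ge1$,
\[
K=O\big(mH\log(2p)+p\,n^{1+1/p}H\log(2H)\big).
\]
In particular, $K=O(mH\log(2/\epsilon))$ if $0<\epsilon\le1$ and $m\ge n^{1+\epsilon}\log(2H)$.
Moreover, $k_0\le n$ for the CDF, and $k_0\le n+\lceil H\ln H\rceil$ for the CVF.
\item There are absolute constants $C,c_0>0$ with the following property.
For every $\gamma\in[0.95,1)$ and $n\ge CH^7$, some MDP with $n$ states and $n$ actions per state has an initial policy for which
\[
K\ge k_0\ge c_0\,mH\log H.
\]
The same lower bound on $K$ holds for PI in an unconstrained MDP of this size.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:scherrer} to the first MDP of Lemma~\ref{lem:reduction}.
This bounds the time until $F^{\pi_k}=F^*$, and hence bounds $k_0$.
Applying Lemma~\ref{lem:scherrer} and \eqref{eq:contract} to the second MDP from index $k_0$ proves item 1.

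Using Theorem~\ref{thm:upper} in place of Lemma~\ref{lem:scherrer} gives the bound on $K$ in item 2, and $p=\lceil1/\epsilon\rceil$ gives its special case.
For the bounds on $k_0$, suppose $x\in\rmX^*\setminus\rmX^{\pi_k}$.
The trajectory from $x$ violates the constraint within $n-1$ steps, so $F^{\pi_k}(x)\ge\gamma^{n-1}$.
Since $F^*(x)=0$, \eqref{eq:contract} gives $F^{\pi_k}(x)\le\gamma^k$ for the CDF and $F^{\pi_k}(x)\le\gamma^kH$ for the CVF.
At the stated indices, these inequalities are incompatible.

Item 3 follows from Proposition~\ref{prop:lower}, because $m=n^2$ and $3PJ^2-2=\Omega(n^2H\log H)$.
\end{proof}

Item 1 is a transfer of known bounds, and the new content lies in items 2 and 3.
Duplicating actions extends item 3 to every $m$ above a polynomial in $H$, so item 1 is optimal up to a constant factor in that range.
With $n\ge CH^7$ states and $n$ actions per state, the stochastic worst case is $\Theta(n^2H\log H)$, whereas every deterministic problem is solved in $O(n^2H)$ iterations.
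For sparser deterministic problems, the choice $p=\lceil\log(2n)\rceil$ gives
\[
K=O\big(mH\log\log(4n)+nH\log(2n)\log(2H)\big).
\]

The slow run also shows what a bound such as \eqref{eq:oldF} can and cannot provide under stochastic dynamics.
Its error is $\gamma^{12k}$ times the initial error, so the geometric rate is attained, up to the constant in the exponent, for $\Omega(mH\log H)$ iterations.
During all of them, the feasible region does not grow.

\section{Conclusion}
We strengthened the geometric convergence theorem for FPI to exact optimality on the maximum feasible region, with iteration bounds that do not depend on rewards or transition probabilities.
For stochastic dynamics, the bound $O(mH\log H)$ is tight, both for FPI and for Howard's PI.
For deterministic dynamics, the logarithm disappears when $m\ge n^{1+\epsilon}\log(2H)$.
Two deterministic questions remain open: we have no lower bound matching $O(mH)$, and Theorem~\ref{thm:upper} does not improve on Scherrer's bound when the number of actions per state is bounded.

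\end{document}
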